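# An elementary proof of the Belomestny–Krätschmer central limit theorem for law-invariant coherent risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Belomestny and Krätschmer for plug-in estimates of law-invariant coherent risk measures. Their continuity condition on the risk measure and their integrability condition on the distribution are unchanged. Piecewise smoothness of the distribution function is weakened to strict monotonicity between the endpoints of the support. For independent data, the proof rests on concavity, the Cauchy–Schwarz inequality, Prokhorov's theorem and the one-dimensional central limit theorem. The same argument covers stationary strongly mixing data, under their integrability condition for that case and a matching summability condition on the mixing coefficients.

## 1 Introduction

The natural estimate of a law-invariant risk $\rho(F)$ is $\rho(F_n)$, where $F_n$ is the empirical distribution function. Limit laws for classes of such estimates were obtained by Pflug and Wozabal (2010) and Beutner and Zähle (2010). Belomestny and Krätschmer (2012), cited below as BK, treated general coherent $\rho$. They assumed a continuity condition on $\rho$, an integrability condition, and a piecewise smooth $F$ with positive derivative. They showed that $\sqrt n[\rho(F_n)-\rho(F)]$ then converges in law to the maximum of a Gaussian process. Krätschmer, Schied and Zähle (2015) later gave a second approach, through quasi-Hadamard differentiability.

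The starting point is Kusuoka's (2001) representation of $\rho$ as a supremum over concave distortion functions $\psi$. It leaves two difficulties. The slope of $\psi$ may be unbounded near $0$, and the supremum seems to call for a linearization that is uniform in $\psi$. We handle both with three observations.

1. Every chord of $\psi$ with one endpoint at $s$ has slope at most $\psi(s)/s$. So it does not matter how far $F_n(x)$ falls below $F(x)$.
2. A concave function lies below its tangents. So the linearization error can be dropped from the upper bound for $\rho(F_n)$, and the lower bound needs it for only one $\psi$ at a time.
3. The linear terms are tight as processes in $\psi$ by one application of the Cauchy–Schwarz inequality. Only the variance of $F_n(x)$ enters.

No limit theorem for empirical or quantile processes and no delta method is used. We also prove the representation we need, so no result of BK is assumed.

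Section 2 fixes notation. Sections 3 and 4 state the theorems for independent and dependent data, and Section 3 also discusses earlier work. Sections 5 to 7 contain the proof. The representation is derived in the appendix.

## 2 Main setup

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless, and let $\mathcal X$ be a vector space of integrable random variables containing the essentially bounded ones. Write $F_X$ for the distribution function of $X$. A *law-invariant coherent risk measure* is a real functional $\rho$ on $\mathbb F_{\mathcal X}=\{F_X: X\in\mathcal X\}$ with the following properties, where $\rho(X):=\rho(F_X)$.

- **Monotonicity:** $\rho(X)\le\rho(Y)$ if $F_X\le F_Y$, in particular if $X\ge Y$.
- **Cash-invariance:** $\rho(X+c)=\rho(X)-c$ for $c\in\mathbb R$.
- **Sublinearity:** $\rho(aX+bY)\le a\rho(X)+b\rho(Y)$ for $a,b\ge0$.

A *distortion function* is a nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. The one associated with $\rho$ is $\psi_\rho(t):=\rho(-1_A)$, where $\mathbb P(A)=t$. Sets of distortion functions carry the uniform metric. For concave $\psi$ we write $\psi'$ for the right derivative and put

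$$\rho_\psi(H):=\int_{\mathbb R}\big[\psi(H(x))-1_{[0,\infty[}(x)\big]\,dx$$

for every distribution function $H$ for which the integral converges.

The observations $X_1,X_2,\dots$ have a common distribution function $F\in\mathbb F_{\mathcal X}$, and $F_n$ is the empirical distribution function of the first $n$ of them. Let $J$ be the interior of $\{x:0<F(x)<1\}$. In the notation of BK, $J=\,]q_F(0),q_F(1)[$. Almost surely, $F_n=F$ Lebesgue-almost everywhere outside $J$. We often omit the argument $x$ in integrals.

## 3 Main results

The following two assumptions are those of BK.

**(AC)** $\mathcal X$ is closed under $\wedge$ and $\vee$, $\ \lim_{k\to\infty}\rho(-(X-k)^+)=0$ for all nonnegative $X\in\mathcal X$, and $\psi_\rho(0+)=0$.

**(AI)** For some $\lambda\in\,]0,1/2[$,
$$\int_J F^{-1/2}(1-F)^{1/2}\,\psi_\rho(\lambda F)\,dx<\infty .$$

**Theorem 3.1.** *Let the $X_i$ be independent, let $F$ be strictly increasing on $J$, and assume (AC) and (AI). Then there are a nonempty compact set $S$ of continuous concave distortion functions and a centered Gaussian process $(G(\psi))_{\psi\in S}$ with continuous paths and covariance*

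$$\mathbb E[G(\psi_1)G(\psi_2)]=\int_{J^2}\psi_1'(F(x))\,\psi_2'(F(y))\,\Gamma(x,y)\,dx\,dy, \tag{1}$$

*where $\Gamma(x,y)=F(x\wedge y)-F(x)F(y)$, such that*

$$\sqrt n\,[\rho(F_n)-\rho(F)]\longrightarrow\max_{\psi\in S}G(\psi)\quad\text{in law}.$$

*Moreover, $\max_S G=G(Z)$ for a Borel random element $Z$ of $S$.*

The proof is completed in Section 7.

**Remark 3.2.** This contains Theorem 3.1 of BK. There $F$ has a positive continuous derivative on $J$ off a finite set, so it is strictly increasing on $J$. Their integrals over $\mathbb R$ agree with ours, the integrands being read as zero where $F\in\{0,1\}$. The nondegeneracy condition that they impose for the last assertion is not needed.

**Remark 3.3.** As in BK, $S=\{\psi\in\Psi:\rho_\psi(F)=\rho(F)\}$. The proof works for any compact set $\Psi$ of continuous concave distortion functions that satisfies (3) below. In particular, if $\rho=\rho_\psi$ in Theorem 3.1, one may take $\Psi=\{\psi\}$, and the limit is normal.

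**Discussion.** BK truncate the distortions and treat the truncated statistics by the functional limit theorem for $F_n$ and the delta method for quantiles. They remove the truncation using lower bounds for $F_n$ in terms of $F$, construct the limit from Gaussian measures on $L^p$, and apply a second delta method to the supremum.

Krätschmer, Schied and Zähle (2015) differentiate $\rho$ with respect to a weighted supremum norm. They then invoke a modified delta method and a limit theorem for weighted empirical processes. For general $\rho$ they retain the smoothness of $F$, and they replace (AI) by conditions involving the weight. Guigues, Krätschmer and Shapiro (2016) derive the general limit informally, and rigorously for mixtures of average values at risk at finitely many fixed levels. In our proof, the two short arguments of Section 6 and the two inequalities (8) replace the functional machinery.

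Several ingredients have precedents.

- Linearizing an $L$-statistic in the distribution function is classical; see Boos (1979). The sign of the remainder is used by Wei and Zitikis (2022) for the average value at risk and its mixtures.
- A slope bound for chords to the right of $s$ is inequality (6) of BK. For a single distortion, Theorem 2.7 of Krätschmer, Schied and Zähle (2015) already replaces smoothness of $F$ by differentiability of $\psi$ at $F(x)$ for almost every $x$.
- Condition (AI) is a weighted form of the condition for the central limit theorem for $F_n$ in $L^1$; see del Barrio, Giné and Matrán (1999). Krätschmer and Zähle (2017) use the $L^1$ norm for expectiles. Our Cauchy–Schwarz step is the familiar change of density from $L^1$ to $L^2$.
- Bounding a perturbed maximum from both sides is the idea behind the results of Danskin (1967) and Shapiro (1991).

The contribution here is to combine these ideas so that neither a uniform remainder estimate nor a functional limit theorem for $F_n$ is required.

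## 4 Extension to dependent data

Let $(X_i)$ be strictly stationary. Its mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $m\ge1$, $A\in\sigma(X_i:i\le m)$ and $B\in\sigma(X_i:i\ge m+k)$. Put

$$c_k(x,y):=\mathbb P(X_1\le x,\ X_{k+1}\le y)-F(x)F(y).$$

**(AI′)** For some $\delta,\lambda\in\,]0,1/2[$,
$$\int_J F^{-1/2-2\delta}(1-F)^{1/2-\delta}\,\psi_\rho(\lambda F^{1+\delta})\,dx<\infty .$$

**(AM′)** For the same $\delta$, $\ \sum_{k\ge1}\alpha(k)^{2\delta}<\infty$.

**Theorem 4.1.** *Let $(X_i)$ be strictly stationary, let $F$ be strictly increasing on $J$, and assume (AC), (AI′) and (AM′). Then the conclusions of Theorem 3.1 hold with*

$$\Gamma(x,y)=F(x\wedge y)-F(x)F(y)+\sum_{k\ge1}\big[c_k(x,y)+c_k(y,x)\big]. \tag{2}$$

**Remark 4.2.** Theorem 4.2 of BK assumes (AI′) and exponential decay of $\alpha(k)$, which implies (AM′). The series printed in their preprint has to be read as in (2). The index $k$ in $X_k$ there should be $k+1$, as in their equation (11), and the kernel should be symmetrized.

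For dependent data we use the following theorem of Ibragimov (1962); see Ibragimov and Linnik (1971), Theorem 18.5.3.

> Let $(Y_i)$ be a centered, strictly stationary real sequence with mixing coefficients $\alpha_Y(k)$. Suppose that $\mathbb E|Y_1|^p<\infty$ and $\sum_k\alpha_Y(k)^{1-2/p}<\infty$ for some $p>2$. Then the series $s^2=\mathbb EY_1^2+2\sum_{k\ge1}\mathbb E[Y_1Y_{k+1}]$ converges absolutely, and $n^{-1/2}\sum_{i\le n}Y_i\to N(0,s^2)$ in law.

The case $s^2=0$ is included, since the variance of the normalized sum tends to $s^2$.

## 5 Auxiliary results

From now on the assumptions of Theorem 3.1 or of Theorem 4.1 are in force. In the first case we set $\delta=0$, so that the integrals in (AI) and (AI′) coincide.

**Proposition 5.1.** *There is a compact set $\Psi$ of continuous concave distortion functions such that*

$$\rho(Y)=\max_{\psi\in\Psi}\rho_\psi(F_Y)\quad\text{for every bounded }Y. \tag{3}$$

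The proof is in Appendix A. Taking $Y=-1_A$ shows that $\psi_\rho=\max_{\psi\in\Psi}\psi$.

For $\psi\in\Psi$, $s\in\,]0,1[$ and $t\in[0,1]$, define the slope

$$\psi[s,t]:=\frac{\psi(t)-\psi(s)}{t-s}\quad(t\ne s),\qquad \psi[s,s]:=\psi'(s).$$

By concavity it is nonincreasing in $t$. On $J$ define the positive functions

$$w:=\frac{\psi_\rho(F)}{F},\qquad \sigma:=[F(1-F)]^{1/2-\delta}.$$

**Lemma 5.2.** *Let $\psi\in\Psi$.*

*(i) $0\le\psi[F(x),t]\le w(x)$ for all $x\in J$ and $t\in[0,1]$.*

*(ii) $I:=\int_J\sigma w\,dx<\infty$.*

*(iii) For all but countably many $x\in J$, $\psi$ is differentiable at $F(x)$. For these $x$, $\psi_k'(F(x))\to\psi'(F(x))$ whenever $\psi_k\to\psi$ in $\Psi$.*

**Proof.** (i) We have $0\le\psi[s,t]\le\psi[s,0]=\psi(s)/s\le\psi_\rho(s)/s$.

(ii) As a maximum of concave functions vanishing at $0$, $\psi_\rho$ satisfies $\psi_\rho(at)\ge a\psi_\rho(t)$ for $a\in[0,1]$. With $a=\lambda F^\delta$ and $t=F$, the integrand in (AI) or (AI′) is therefore at least $\lambda\sigma w$.

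(iii) A concave function has at most countably many kinks, and $F$ is injective on $J$. If $\psi$ is differentiable at $s$, let $k\to\infty$ and then $\varepsilon\downarrow0$ in $\psi_k[s,s+\varepsilon]\le\psi_k'(s)\le\psi_k[s,s-\varepsilon]$. ∎

The next lemma extends (3) to $F$.

**Lemma 5.3.** *The function $\Delta(\psi):=\rho(F)-\rho_\psi(F)$ is finite and continuous on $\Psi$, with minimum $0$. Hence $S:=\{\Delta=0\}$ is nonempty and compact.*

**Proof.** Take $X\in\mathcal X$ with distribution function $F$, and let $X^{(k)}=(X\wedge k)\vee(-k)$. Since $|X-X^{(k)}|=(|X|-k)^+$, sublinearity, monotonicity and (AC) give

$$|\rho(X)-\rho(X^{(k)})|\le\rho\big(-(|X|-k)^+\big)\to0 .$$

The functions

$$\psi\mapsto\rho_\psi(F_{X^{(k)}})=\int_{-k}^k\big[\psi(F)-1_{[0,\infty[}\big]\,dx$$

are continuous. For large $|x|$ the integrand vanishes if $x\notin J$. For large $|x|$ in $J$, Lemma 5.2(i) with $t=0$ or $t=1$ bounds its modulus by $w\min(F,1-F)\le w\sigma$. As $I<\infty$, these functions converge uniformly on $\Psi$ to $\psi\mapsto\rho_\psi(F)$. The limit is thus continuous, and by (3) its maximum is $\lim_k\rho(X^{(k)})=\rho(F)$. ∎

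Let $B_n:=\sqrt n\,(F_n-F)$.

**Lemma 5.4.** *There is a constant $K$ such that $\mathbb E B_n(x)^2\le K\sigma(x)^2$ for all $n$ and all $x\in J$.*

**Proof.** Put $v=F(1-F)\le\sigma^2$. For independent data, $\mathbb EB_n^2=v$. For dependent data,

$$|c_k(x,y)|\le\min\big\{\alpha(k),\sqrt{v(x)v(y)}\big\}\le\alpha(k)^{2\delta}\sigma(x)\sigma(y). \tag{4}$$

Since $\mathbb EB_n(x)^2\le v(x)+2\sum_k|c_k(x,x)|$, we may take $K=1+2\sum_k\alpha(k)^{2\delta}$. ∎

Consequently,

$$N_n:=\Big(\int_J B_n^2\,\frac w\sigma\,dx\Big)^{1/2}\quad\text{satisfies}\quad\mathbb EN_n^2\le KI. \tag{5}$$

By the Cauchy–Schwarz inequality, $\int_Jw|B_n|\,dx\le\sqrt I\,N_n<\infty$ almost surely. So outside one null set we may define, for all $\psi\in\Psi$,

$$L_n(\psi):=\int_J\psi'(F)\,B_n\,dx,\qquad R_n(\psi):=\int_J\big(\psi'(F)-\psi[F,F_n]\big)B_n\,dx .$$

The two factors in the second integrand have the same sign, because $\psi[s,t]$ is nonincreasing in $t$. Also $\sqrt n[\psi(F_n)-\psi(F)]=\psi[F,F_n]B_n$ on $J$. Hence

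$$\sqrt n\,[\rho_\psi(F_n)-\rho_\psi(F)]=L_n(\psi)-R_n(\psi),\qquad R_n(\psi)\ge0. \tag{6}$$

**Proposition 5.5.** *For each fixed $\psi\in\Psi$, $\ \mathbb ER_n(\psi)\to0$.*

**Proposition 5.6.** *In the space $C(\Psi)$ with the supremum norm, $L_n$ converges in law to a centered Gaussian process $G$ with covariance (1). For dependent data, $\Gamma$ is given by (2).*

## 6 Proofs of Propositions 5.5 and 5.6

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

**Proof of Proposition 5.5.** Let $e_n:=\psi'(F)-\psi[F,F_n]$. By Lemma 5.2(i), $|e_n|\le w$. By Lemma 5.4, $F_n(x)\to F(x)$ in probability. Hence $\|e_n(x)\|_2\to0$ whenever $\psi$ is differentiable at $F(x)$, which is the case for almost every $x\in J$. The Cauchy–Schwarz inequality and dominated convergence, with majorant $\sigma w$, give

$$\mathbb ER_n(\psi)\le\sqrt K\int_J\sigma(x)\,\|e_n(x)\|_2\,dx\to0. \qquad ∎$$

**Proof of Proposition 5.6.** *Tightness.* For $\psi,\varphi\in\Psi$ put

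$$d(\psi,\varphi):=\Big(\int_J\big(\psi'(F)-\varphi'(F)\big)^2\,\frac\sigma w\,dx\Big)^{1/2}.$$

The integrand is at most $\sigma w$. So Lemma 5.2(iii) and dominated convergence show that $d(\psi_k,\psi)\to0$ whenever $\psi_k\to\psi$. By the Arzelà–Ascoli theorem, each set

$$\mathcal K_c:=\big\{f:\Psi\to\mathbb R\ :\ |f(\psi)|\le c\sqrt I,\ \ |f(\psi)-f(\varphi)|\le c\,d(\psi,\varphi)\ \text{ for all }\psi,\varphi\big\}$$

is therefore compact in $C(\Psi)$. The Cauchy–Schwarz inequality gives

$$|L_n(\psi)|\le N_n\sqrt I,\qquad|L_n(\psi)-L_n(\varphi)|\le N_n\,d(\psi,\varphi).$$

Thus $L_n$ has continuous paths, and so is a Borel random element of $C(\Psi)$. By (5),

$$\mathbb P(L_n\notin\mathcal K_c)\le\mathbb P(N_n>c)\le KI/c^2\quad\text{for all }n.$$

*Finite-dimensional distributions.* Fix $\psi_1,\dots,\psi_m\in\Psi$ and $a_1,\dots,a_m\in\mathbb R$. Let $g=\sum_ja_j\psi_j'(F)$, so that $|g|\le aw$ with $a=\sum_j|a_j|$. Then

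$$\sum_ja_jL_n(\psi_j)=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad Y_i:=\int_Jg(x)\big[1_{\{X_i\le x\}}-F(x)\big]\,dx .$$

Let $p=2/(1-2\delta)\ge2$. The bracket has modulus at most $1$ and second moment $F(1-F)$, so its $L^p$ norm is at most $\sigma(x)$. Minkowski's integral inequality gives $\|Y_i\|_p\le aI$, and Fubini's theorem gives $\mathbb EY_i=0$.

For independent data, apply the classical central limit theorem. For dependent data, apply Ibragimov's theorem: $Y_i$ is a fixed function of $X_i$, so $\alpha_Y\le\alpha$, and $1-2/p=2\delta$. In both cases the limit is centered normal with variance

$$\mathbb EY_1^2+2\sum_{k\ge1}\mathbb E[Y_1Y_{k+1}]=\int_{J^2}g(x)g(y)\,\Gamma(x,y)\,dx\,dy .$$

The interchanges are justified by $\int_J|g|\sigma\,dx<\infty$ and, for the series, by (4).

By the Cramér–Wold device, the finite-dimensional distributions of $L_n$ converge to centered Gaussian laws with covariance (1). Together with tightness, Prokhorov's theorem yields both the existence of $G$ in $C(\Psi)$ and the convergence. ∎

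## 7 Proof of the main results

Let $T_n:=\sqrt n[\rho(F_n)-\rho(F)]$ and $M:=\max_SG$, with $S$ from Lemma 5.3 and $G$ from Proposition 5.6. Each realization of $F_n$ is the distribution function of a bounded random variable. So (3) and (6) give

$$T_n=\max_{\psi\in\Psi}\big[L_n(\psi)-R_n(\psi)-\sqrt n\,\Delta(\psi)\big]. \tag{7}$$

This is a random variable, since $\psi\mapsto\rho_\psi(F_n)$ is continuous and $\Psi$ is separable.

Choose a dense sequence $(\psi_j)$ in $S$. Since $R_n\ge0$, $\Delta\ge0$ and $\Delta(\psi_j)=0$, we have for $n\ge k^2$

$$\max_{j\le k}\big[L_n(\psi_j)-R_n(\psi_j)\big]\ \le\ T_n\ \le\ \max_\Psi\,[L_n-k\Delta]. \tag{8}$$

Fix $k$ and let $n\to\infty$. By Propositions 5.5 and 5.6, the outer terms converge in law to

$$M_k^-:=\max_{j\le k}G(\psi_j)\qquad\text{and}\qquad M_k^+:=\max_\Psi\,[G-k\Delta].$$

Both tend to $M$ pathwise as $k\to\infty$. For $M_k^-$ this follows from the continuity of $G$. For $M_k^+$, note first that $M_k^+\ge M$. Given $\varepsilon>0$, the compact set $\{G\ge M+\varepsilon\}$ is disjoint from $S$, so $\Delta$ is bounded away from $0$ on it. Hence $M_k^+\le M+\varepsilon$ for large $k$.

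For bounded, continuous, nondecreasing $u:\mathbb R\to\mathbb R$, (8) gives

$$\mathbb Eu(M_k^-)\le\liminf_n\mathbb Eu(T_n)\le\limsup_n\mathbb Eu(T_n)\le\mathbb Eu(M_k^+).$$

Letting $k\to\infty$ yields $\mathbb Eu(T_n)\to\mathbb Eu(M)$. Thus $T_n\to M$ in law.

For the last assertion we use a standard selection argument. Every nonempty compact metric space is a continuous image of the Cantor set $\mathcal C\subset[0,1]$ (Kechris (1995), Theorem 4.18). Let $\pi:\mathcal C\to S$ be continuous and onto, and let $\tau$ be the smallest maximizer of $G\circ\pi$. For $t\in[0,1]$, the set

$$\{\tau\le t\}=\Big\{\max_{\mathcal C\cap[0,t]}G\circ\pi=M\Big\}$$

is an event. So $Z:=\pi(\tau)$ is a Borel random element of $S$ with $G(Z)=M$. This proves Theorems 3.1 and 4.1. ∎

## References

E. del Barrio, E. Giné and C. Matrán (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27**, 1009–1071.

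D. Belomestny and V. Krätschmer (2012). Central limit theorems for law-invariant coherent risk measures. *J. Appl. Probab.* **49**, 1–21. Our numbering refers to WIAS Preprint 1551 (2010).

E. Beutner and H. Zähle (2010). A modified functional delta method and its application to the estimation of risk functionals. *J. Multivariate Anal.* **101**, 2452–2463.

D. D. Boos (1979). A differential for $L$-statistics. *Ann. Statist.* **7**, 955–959.

J. M. Danskin (1967). *The Theory of Max-Min*. Springer, Berlin.

H. Föllmer and A. Schied (2016). *Stochastic Finance*, 4th ed. De Gruyter, Berlin.

V. Guigues, V. Krätschmer and A. Shapiro (2016). Statistical inference and hypotheses testing of risk averse stochastic programs. arXiv:1603.07384.

I. A. Ibragimov (1962). Some limit theorems for stationary processes. *Teor. Veroyatnost. i Primenen.* **7**, 361–392.

I. A. Ibragimov and Yu. V. Linnik (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, Groningen.

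E. Jouini, W. Schachermayer and N. Touzi (2006). Law invariant risk measures have the Fatou property. *Adv. Math. Econ.* **9**, 49–71.

T. Kania (2026). Coherent risk from finite models. arXiv:2602.00784.

A. S. Kechris (1995). *Classical Descriptive Set Theory*. Springer, New York.

V. Krätschmer, A. Schied and H. Zähle (2015). Quasi-Hadamard differentiability of general risk functionals and its application. *Stat. Risk Model.* **32**, 25–47. Our numbering refers to arXiv:1401.3167.

V. Krätschmer and H. Zähle (2017). Statistical inference for expectile-based risk measures. *Scand. J. Stat.* **44**, 425–454.

S. Kusuoka (2001). On law invariant coherent risk measures. *Adv. Math. Econ.* **3**, 83–95.

G. Pflug and N. Wozabal (2010). Asymptotic distribution of law-invariant risk functionals. *Finance Stoch.* **14**, 397–418.

A. Shapiro (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* **30**, 169–186.

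Y. Wei and R. Zitikis (2022). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880.

## A Proof of Proposition 5.1

We follow the duality and rearrangement argument behind Kusuoka (2001), and obtain compactness as BK do. The condition $\psi_\rho(0+)=0$ makes every supporting functional countably additive, so the theorem of Jouini, Schachermayer and Touzi (2006) used by BK is not needed. For equivalent forms of this condition, see Theorem B of Kania (2026).

We use one standard fact. On an atomless space, every real random variable $V$ equals $q_V(U)$ almost surely for some $U$ uniform on $]0,1[$, where $q_V$ is the left-continuous quantile function (Föllmer and Schied (2016), Lemma A.32).

Let $\Psi$ be the set of all concave distortion functions $\psi$ such that $\rho_\psi(F_V)\le\rho(V)$ for every bounded $V$.

*Compactness.* The set $\Psi$ is closed under uniform limits. Taking $V=-1_A$ gives $\psi\le\psi_\rho$ for $\psi\in\Psi$. By concavity,

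$$0\le\psi(t)-\psi(s)\le\psi(t-s)\le\psi_\rho(t-s)\qquad(s\le t).$$

Since $\psi_\rho(0+)=0$, the set $\Psi$ is equicontinuous, and hence compact.

*Attainment.* Fix a bounded $Y$. We must find $\psi\in\Psi$ with $\rho(Y)\le\rho_\psi(F_Y)$.

The Hahn–Banach theorem gives a linear functional $\ell\le\rho$ on the bounded random variables with $\ell(Y)=\rho(Y)$. For $V\ge0$ we have $\ell(V)\le\rho(V)\le0$, and $\ell(\pm1)\le\mp1$ forces $\ell(1)=-1$. Thus $Q(A):=\ell(-1_A)$ is a finitely additive probability with $Q(A)\le\psi_\rho(\mathbb P(A))$. Since $\psi_\rho(0+)=0$, $Q$ is countably additive and has a density $D$ with respect to $\mathbb P$. Uniform approximation by simple functions gives, for bounded $V$,

$$\ell(V)=-\mathbb E_Q[V]=\int_{\mathbb R}\big[Q(V\le x)-1_{[0,\infty[}(x)\big]\,dx. \tag{9}$$

Apply the standard fact to $-D$ to write $D=f(U)$, with $U$ uniform and $f\ge0$ nonincreasing. Then

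$$\psi(t):=Q(U\le t)=\int_0^tf(s)\,ds$$

is a concave distortion function.

For bounded $V$, the variable $q_V(U)$ has the law of $V$, and $\{q_V(U)\le x\}=\{U\le F_V(x)\}$. By (9) and law-invariance,

$$\rho_\psi(F_V)=\ell(q_V(U))\le\rho(V).$$

Hence $\psi\in\Psi$.

Finally, if $\mathbb P(A)=t\in\,]0,1[$, then $(D-f(t))(1_{\{U\le t\}}-1_A)\ge0$ almost surely. Taking expectations gives $Q(A)\le\psi(\mathbb P(A))$, which also holds when $\mathbb P(A)\in\{0,1\}$. With $A=\{Y\le x\}$, (9) yields

$$\rho(Y)=\ell(Y)\le\rho_\psi(F_Y). \qquad ∎$$
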